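\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amssymb,amsmath,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{How Many Questions under Siege? Thresholds for Codeword Lengths with Exponential Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A prefix code for a channel that may close at any moment should maximize $\sum_i p(i)\theta^{l(i)}$ for some $\theta<1$. For binary codes and $1/2<\theta<1$, Baer showed that the most likely message can be given a one-bit codeword whenever its probability is at least $2\theta/(2\theta+3)$. We extend this theorem to every rank $r$, length $k$, and code alphabet size $D$. For $1/D<\theta\le1$, we give an explicit threshold on the $r$th largest probability that guarantees an optimal code whose first $r$ codewords have length at most $k$. The threshold is tight for $r\le k(D-1)+1$; for larger $r$ it is the best one that does not depend on rank. For ordinary binary Huffman codes it interpolates between the known bound for the most likely symbol and the Fibonacci bound of Katona and Nemetz. For the minimization problem with $\theta>1$, no threshold on the largest probability exists. There we find, for binary codes, thresholds in terms of probability and R\'enyi entropy together, tight for $r\le k+1$. In particular, with $\alpha=1/\log_2 2\theta$, the least value of $p(1)^\alpha/\sum_i p(i)^\alpha$ that guarantees a one-bit codeword is $\max\{4/(8+2^\alpha),\,1/(1+2^\alpha)\}$.
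\end{abstract}

\section{Introduction}

In a story told by R\'enyi, the defenders of a fortress must learn what their scout has seen by asking him yes-or-no questions. Baer \cite{Siege} pointed out that their aim is to finish before time runs out, which is different from asking few questions on average. If each further question can be completed with probability $\theta$, the best strategy maximizes the expectation of $\theta^{l}$, where $l$ is the number of questions needed.

Suppose the defenders consider one report especially likely. Should they ask about it at once? The main theorem of \cite{Siege} says that, for $1/2<\theta<1$, they can do so if its probability is at least $2\theta/(2\theta+3)$, and that no smaller constant works. This leaves open what happens below that value, what happens to the second or tenth most likely report, and what happens if a question has more than two answers. The theorem also fails for the risk-averse objective with $\theta>1$.

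We treat these questions by finding the extremal sources: those in which a message of given rank is as likely as possible and yet needs more than $k$ questions. Section~\ref{formal} sets up the problem, and Section~\ref{related} reviews the known thresholds. Section~\ref{trees} collects the facts we need about optimal trees. Section~\ref{decay} gives the thresholds for $D$-ary codes with $1/D<\theta\le1$. Section~\ref{grow} gives those for binary codes with $\theta>1$, where R\'enyi entropy enters and two extremal sources compete. In both sections the thresholds are tight for ranks up to $k(D-1)+1$. Section~\ref{conclusion} discusses the limits of the results.

\section{Formalizing the Problem}
\label{formal}

A source has $n\ge2$ symbols with probabilities $p(1)\ge\cdots\ge p(n)>0$. Fix an integer $D\ge2$ and a real $\theta>1/D$. A $D$-ary prefix code with lengths $l(i)$ is \emph{optimal} if it minimizes
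$$\sum_{i=1}^n p(i)\varphi(l(i)),\qquad \varphi(l)\triangleq1+\theta+\cdots+\theta^{l-1}.$$
Thus $\sum_i p(i)\theta^{l(i)}$ is maximized if $\theta<1$ and minimized if $\theta>1$, while $\theta=1$ is Huffman's problem. A code is \emph{monotone} if $l(1)\le\cdots\le l(n)$. Some optimal code is always monotone. Put
$$\lambda\triangleq D\theta>1,\qquad \alpha\triangleq1/\log_D\lambda,\qquad\mbox{so that }\lambda^\alpha=D.$$
This $\alpha$ is the order of the R\'enyi entropy in Campbell's coding theorem \cite{Camp}. For $\beta>0$, the \emph{escort probability} of symbol $i$ is
$$q_\beta(i)\triangleq\frac{p(i)^\beta}{\sum_j p(j)^\beta}=p(i)^\beta\,2^{(\beta-1)H_\beta(p)},$$
where $H_\beta$ is R\'enyi entropy in bits. In particular $q_1=p$. Scaling $p$ changes neither $q_\beta$ nor the optimal codes, so we freely use unnormalized weights.

Given $k\ge1$ and $1\le r\le n$, we call $\tau$ an \emph{$(r,k)$-threshold of order $\beta$} if every source with $q_\beta(r)\ge\tau$ has an optimal code with
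$$l(1)\le\cdots\le l(r)\le k.$$
It is \emph{tight} if there are sources with $q_\beta(r)$ arbitrarily close to $\tau$ for which every optimal code has $l(r)>k$.

We represent a code by a finite tree in which each internal node has $D$ children; some leaves may be unused. The root is on level $0$. A node $v$ on level $d$ has \emph{weight}
$$w(v)\triangleq\sum_{i\in v}p(i)\theta^{l(i)-d},$$
where $i\in v$ means that symbol $i$ lies in the subtree of $v$. An internal node thus weighs $\theta$ times the total weight of its children.

We use one published result, the optimality of the generalized Huffman algorithm \cite{HKT,Park,Humb}. Given nonnegative weights whose number is $1$ modulo $D-1$, this algorithm repeatedly replaces the $D$ smallest by $\theta$ times their sum. The resulting tree is optimal however ties are broken. Here a listed weight of zero also receives a codeword.

\section{Related Problems}
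\label{related}

For binary Huffman codes, Johnsen \cite{John} found the $(1,1)$-threshold $2/5$. The $(1,k)$-threshold $2/(2^{k+1}+1)$ goes back to Montgomery and Abrahams \cite{MoAb}; see \cite{LiYa} for a recent treatment that includes countable alphabets, and \cite{CaDe} for related $D$-ary results. For a symbol of unknown rank, Katona and Nemetz \cite{KaNe} obtained the threshold $1/F_{k+2}$, where $F_0=0,F_1=1,\ldots$ are the Fibonacci numbers.

For binary codes with $1/2<\theta<1$, Baer found two tight $(1,1)$-thresholds: $2\theta/(2\theta+3)$ of order $1$ \cite{Siege}, and $2/5$ of order $\alpha$ \cite[Theorem~3]{Improved}. The second is stated there for exponential redundancy, which is the present objective written in terms of $q_\alpha$. For $\theta>1$, he showed that no value of $p(1)$ guarantees $l(1)=1$ \cite[Theorem~3]{Bounds}. For maximum pointwise redundancy, which is the limit $\theta\to\infty$ with $q_\alpha$ fixed, he showed that probability $2^{-k}$ guarantees length at most $k$ \cite[Theorem~2]{Bounds}.

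To our knowledge, tight thresholds have not been given for intermediate ranks, even at $\theta=1$, nor for any finite $\theta>1$. Our proofs build on three earlier ideas: the recursion along a root path of \cite{KaNe}, the comparison of weight with probability in \cite{Siege,Improved}, and Gallager's sibling ordering and telescoping sum \cite{Gall}.

\section{Rearranging Optimal Trees}
\label{trees}

Permuting the subtrees rooted on one level changes no codeword length, so it preserves optimality. Across levels we have the usual exchange property.

\begin{lemma}
\label{exchange}
In an optimal tree, if $u$ is nearer the root than $v$ and is not an ancestor of $v$, then $w(u)\ge w(v)$.
\end{lemma}

\begin{IEEEproof}
If their levels are $d<d'$, swapping the two subtrees changes the cost by $(w(u)-w(v))(\varphi(d')-\varphi(d))$.
\end{IEEEproof}

Throughout, let $K\triangleq k+1$, and say that level $K-h$ has \emph{height} $h$. Write
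$$r-1=t(D-1)+e,\qquad 0\le e\le D-2.$$
When $t<k$, that is, when $r\le k(D-1)$, also put
$$m\triangleq k-t,\qquad M\triangleq(D-e)D^m\ge2D.$$
The next lemma is where rank enters: a tree with few shallow leaves can be rearranged to contain large complete subtrees.

\begin{lemma}
\label{regroup}
Let $t<k$, and let a monotone optimal code have $l(r)>k$. Then level $K$ has at least $M$ nodes. For any ordering of the nodes on level $K$, the tree can be rearranged within levels $1,\ldots,K$ so that the first $M$ of them are, in that order, the level-$K$ descendants of $D-e$ siblings of height $m$, each sibling having $D^m$ of them.
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{exchange}, no leaf on levels $1,\ldots,k$ is unused, so these levels contain at most $r-1$ leaves. For $d\le k$, let $I_d\ge1$ be the number of internal nodes on level $d$. Counting the leaves of the tree truncated at level $d$ gives
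$$I_d+r-1\ge1+(D-1)(I_0+\cdots+I_{d-1}).$$
For $t<d\le k$, it follows that $I_d\ge D-e+(D-1)\sum_{t<j<d}I_j$, and by induction
$$I_d\ge(D-e)D^{d-t-1}.$$
For $d=1,\ldots,k$ in turn, move the internal nodes of level $d$ to the left of its leaves. Then put level $K$ in the given order. By the last inequality, the first $D-e$ nodes of level $t+1$ have no leaves in their subtrees before level $K$. They are the required siblings.
\end{IEEEproof}

Two perturbation arguments take care of ties.

\begin{lemma}
\label{boundary}
Suppose that $q_\beta(r)\le\tau$ whenever some monotone optimal code has $l(r)>k$, and that the inequality is strict if $t\ge k$. Then $\tau$ is an $(r,k)$-threshold of order $\beta$.
\end{lemma}

\begin{IEEEproof}
This is immediate for $t\ge k$, so let $r\le k(D-1)$ and $q_\beta(r)\ge\tau$. If $n=r$, no optimal codeword is longer than $k$. Indeed, by Lemma~\ref{exchange}, the $k(D-1)$ nodes branching off its path on levels $1,\ldots,k$ would each contain another symbol.

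If $n>r$, multiply $p(1),\ldots,p(r)$ by $1+\epsilon$. This makes $q_\beta(r)>\tau$, so a monotone optimal code for the new weights has $l(r)\le k$. Optimal lengths for positive weights are at most $n$. Hence one such length vector recurs along a sequence $\epsilon\downarrow0$, and it is optimal for $p$.
\end{IEEEproof}

\begin{lemma}
\label{tight}
Let $z$ be a list of nonnegative weights with a marked entry $\lambda$ and exactly $r-1$ other entries that are at least $\lambda$. Suppose some optimal tree for $z$ has the marked entry on level $K$. Then there are sources with $q_\beta(r)$ arbitrarily close to $\lambda^\beta/\sum_jz_j^\beta$ for which every optimal code has $l(r)>k$.
\end{lemma}

\begin{IEEEproof}
Lower the marked entry by a small $\epsilon>0$, so that it has rank $r$ and is tied with no other entry. Let $l'$ be any optimal code for the new list. Adding the optimality inequalities for the old and new codes gives $\epsilon\varphi(K)\le\epsilon\varphi(l'(r))$, so $l'(r)\ge K$. Now raise any zero entries to $\eta>0$. Only finitely many length vectors can be optimal for positive weights, so for small $\eta$ every optimal one is also optimal at $\eta=0$.
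\end{IEEEproof}

\section{Bounds for Decaying Exponentials}
\label{decay}

We first define the extremal list $z=z(r,k)$; the definition makes sense for all $\theta>1/D$. If $t<k$, let
\begin{equation}
\label{u}
\begin{aligned}
u_h&=\theta^h(\lambda+D^h-1),&&0\le h\le m,\\
u_{m+1}&=\theta^{m+1}(\lambda+M-1)+\theta e\,u_{m-1},\\
u_{h+1}&=\theta\bigl(u_h+(D-1)u_{h-1}\bigr),&&h>m.
\end{aligned}
\end{equation}
Then $z$ consists of the marked entry $\lambda$, $M-1$ ones, $e$ copies of $u_{m-1}$, and $D-1$ copies of each $u_h$ with $m\le h<k$.

If $t\ge k$, let instead $u_0=\lambda$, $u_1=\theta\lambda$, and, for $h\ge1$,
\begin{equation}
\label{chain}
s_h=\max_{j<h}u_j,\qquad u_{h+1}=\theta\bigl(u_h+(D-1)s_h\bigr).
\end{equation}
Then $z$ consists of the marked entry $\lambda$, $D-1$ zeros, and $D-1$ copies of each of $s_1,\ldots,s_k$.

\begin{theorem}
\label{main}
Let $1/D<\theta\le1$ and $1\le\beta\le\alpha$. For all $r,k\ge1$,
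$$\tau_\beta(r,k)\triangleq\frac{\lambda^\beta}{\sum_jz_j^\beta}$$
is an $(r,k)$-threshold of order $\beta$. It is tight if $r\le k(D-1)+1$. Its common value for $r>k(D-1)$ is the least threshold that is valid for all ranks.
\end{theorem}

For $D=2$ and $r=k=1$, we have $z=(2\theta,1,1,1)$. The choices $\beta=1$ and $\beta=\alpha$ then give the theorems of \cite{Siege} and \cite{Improved}, respectively.

\begin{IEEEproof}
For nonnegative $a_1,\ldots,a_D$, convexity gives
$$\Bigl(\theta\sum_ja_j\Bigr)^\beta\le\frac{\lambda^\beta}{D}\sum_ja_j^\beta\le\sum_ja_j^\beta.$$
By induction, every node satisfies
\begin{equation}
\label{mass}
w(v)^\beta\le\sum_{i\in v}p(i)^\beta.
\end{equation}

Take a monotone optimal code with $l(r)>k$, and scale so that $p(r)=\lambda$. By Lemma~\ref{boundary}, it suffices to show that $\sum_ip(i)^\beta\ge\sum_jz_j^\beta$, strictly if $t\ge k$. Level $K$ has a node $v_0$ of weight at least $\lambda$: take leaf $r$ if it is on that level, and otherwise any node there that is not its ancestor. Let $v_h$ denote the ancestor of $v_0$ of height $h$ in the current arrangement of the tree.

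\emph{Case $t<k$.} Let $x_1\ge x_2\ge\cdots$ be the weights of the other nodes on level $K$. Any $D$ of these nodes can be made siblings. Their parent then weighs at least $w(v_0)\ge D\theta$ by Lemma~\ref{exchange}, so their mean weight is at least $1$. Hence the mean of all the $x_j$ is at least $1$, and
\begin{equation}
\label{partial}
x_1+\cdots+x_j\ge j\quad\mbox{for every }j.
\end{equation}
Apply Lemma~\ref{regroup} with $v_0$ first and the others in the order $x_1,x_2,\ldots$. By (\ref{partial}), $w(v_h)\ge u_h$ for $h\le m$, and the first $D-e$ children of $v_{m+1}$ have total weight at least $\theta^m(\lambda+M-1)$. By Lemma~\ref{exchange}, its other $e$ children each weigh at least $w(v_{m-1})\ge u_{m-1}$. Thus $w(v_{m+1})\ge u_{m+1}$. For $m<h\le k$, the same lemma and induction show that each sibling of $v_h$ weighs at least $u_{h-1}$ and that $w(v_{h+1})\ge u_{h+1}$.

Now sum (\ref{mass}) over the first $M$ nodes of level $K$, the last $e$ children of $v_{m+1}$, and the siblings of $v_{m+1},\ldots,v_k$. Their subtrees are disjoint, and $\sum_{j<M}x_j^\beta\ge M-1$ by (\ref{partial}) and convexity. This gives $\sum_ip(i)^\beta\ge\sum_jz_j^\beta$.

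\emph{Case $t\ge k$.} We have $w(v_1)\ge\theta\lambda$, and each sibling of $v_h$ weighs at least $\max_{j<h}w(v_j)$. By induction, $w(v_h)\ge u_h$ and each such sibling weighs at least $s_h$, for $1\le h\le k$. Also, $v_0$ has a sibling of positive weight, since otherwise its subtree could be moved up. Summing (\ref{mass}) over $v_0$ and the siblings of $v_0,\ldots,v_k$ gives the strict inequality. This case makes no use of the value of $r$, so its threshold is valid for all ranks.

\emph{Tightness.} By Lemma~\ref{tight}, it suffices to show that the generalized Huffman algorithm can put the marked entry of $z$ on level $K$. For $t<k$, consider the tree in which all the bounds above are equalities. At height $h\le m$ it has $v_h$, of weight $u_h$, and $MD^{-h}-1$ nodes of weight $\lambda^h$. At height $m$ it also has $e$ leaves of weight $u_{m-1}$. At height $h$ with $m<h\le k$, it has $v_h$ and $D-1$ leaves of weight $u_{h-1}$.

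We claim that all weights at height $h\ge1$ lie in $[u_{h-1},u_h]$. For $h\le m$, this follows from $u_h=\lambda^h+(\lambda-1)\theta^h$, which gives $u_{h-1}\le\lambda^h\le u_h$. For $h\ge m$, inductively, the children of $v_h$ weigh at most $u_{h-1}$ and those of $v_{h+1}$ at least $u_{h-1}$. Hence $u_h\le u_{h+1}$, proving the claim. The algorithm can therefore build this tree level by level, merging the group containing $v_h$ last on each level. Exactly $e+t(D-1)=r-1$ unmarked entries are at least $\lambda$.

For $r=k(D-1)+1$, the algorithm first merges the marked entry with the zeros, producing $u_1$. Since $u_h,s_h\le s_{h+1}$, it can then merge $u_h$ with the copies of $s_h$, for $h=1,\ldots,k$ in turn. This proves tightness at that rank, and with it the last assertion.
\end{IEEEproof}

The two constructions did not use $\theta\le1$, and we reuse them in the next section. First we record two closed forms.

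\begin{corollary}
If $1/D<\theta\le1$, the tight $(1,k)$-threshold on $p(1)$ is
$$\frac{D\theta}{D\theta+D^{k+1}-1}.$$
If $D=2$, $\theta=1$, and $r\le k$, the tight $(r,k)$-threshold on $p(r)$ is
$$\frac{2}{2^{k-r+1}F_{r+2}+F_{r+1}}.$$
\end{corollary}

\begin{IEEEproof}
For $r=1$, the list $z$ consists of $\lambda$ and $D^{k+1}-1$ ones. In the second setting, $\sum_jz_j$ is the root weight
$$u_{m+r}=F_r(2^{m+1}+1)+F_{r-1}(2^m+1),$$
where $m=k-r+1$.
\end{IEEEproof}

For example, the second most likely symbol needs only probability $1/769$ to be assured a Huffman codeword of at most ten bits. The Katona--Nemetz bound requires $1/144$.

As a siege example, take the Benford source $p(i)=\log_{10}(1+1/i)$, $i\le9$, with $D=2$ and $\theta=0.9$. Its largest probabilities are about $0.301$, $0.176$, and $0.125$, so the threshold $0.375$ of \cite{Siege} does not apply. Theorem~\ref{main} gives $\tau_1(1,2)\approx0.205$, $\tau_1(2,3)\approx0.142$, and $\tau_1(3,4)\approx0.094$. These bound the first three lengths by $2$, $3$, and $4$, each from a single probability. The optimal lengths are $2$, $2$, and $3$.

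\section{Bounds for Growing Exponentials}
\label{grow}

In this section $D=2$ and $\theta>1$, so $0<\alpha<1$ and $\lambda^\alpha=2$. Call $p(i)^\alpha$ the \emph{mass} of symbol $i$, and put
$$\gamma\triangleq\theta^\alpha=2^{1-\alpha}\in(1,2).$$
Inequality (\ref{mass}) with $\beta=\alpha$ is now reversed: an unbalanced subtree can be heavy while having little mass. We must determine how much mass an optimal tree can save in this way.

For $r\le k$ we have $m=k-r+1$ and $M=2^{m+1}$. For $1\le b\le2$, define
\begin{equation}
\label{ub}
\begin{aligned}
u_h(b)&=\theta^h\bigl(\lambda+(2^h-1)b\bigr),\quad 0\le h\le m,\\
u_{m+1}(b)&=\theta^{m+1}\bigl(\lambda+(M-2)b+(2-b)\bigr),\\
u_{h+1}(b)&=\theta\bigl(u_h(b)+u_{h-1}(b)\bigr),\quad h>m,
\end{aligned}
\end{equation}
and let $U(b)\triangleq\sum_{h=m}^{k-1}u_h(b)^\alpha$. Set
\begin{align*}
Z_1&\triangleq M+2^{\alpha-1}+U(1),\\
Z_2&\triangleq2+(M-2)2^\alpha+U(2),
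\end{align*}
and $Z(r,k)\triangleq\min\{Z_1,Z_2\}$. For $r>k$, set $Z(r,k)\triangleq2+\sum_{h=0}^{k-1}u_h^\alpha$, with $u_h$ from (\ref{chain}); here $s_h=u_{h-1}$.

\begin{theorem}
\label{second}
Let $D=2$ and $\theta>1$. For all $r,k\ge1$, the number $2/Z(r,k)$ is an $(r,k)$-threshold of order $\alpha$. It is tight if $r\le k+1$. Its common value for $r>k$ is the least threshold that is valid for all ranks.
\end{theorem}

The following inequality is the reason that only $b=1$ and $b=2$ appear.

\begin{lemma}
\label{chord}
For $1\le b\le2$, let
\begin{align*}
f_1(b)&=(1+1/\gamma)b^\alpha+(2-b)^\alpha,\\
f_2(b)&=2b^\alpha+(2-\gamma)(2-b)^\alpha,\\
A(b)&=(2-b)(2+1/\gamma)+(b-1)\,4/\gamma.
\end{align*}
Then $\max\{f_1(b),f_2(b)\}\ge A(b)>2$.
\end{lemma}

\begin{IEEEproof}
The affine function $A$ exceeds $2$ at both endpoints. Both $f_j$ are concave, $f_1(1)=A(1)$, and $f_2(2)=A(2)$. It therefore suffices to find one point at which both are at least $A$. At $b_*=2\theta/(1+\theta)$, with $P=(1+\theta)^{1-\alpha}$, we have
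$$f_1(b_*)=f_2(b_*)=\frac{2(2+\gamma)P}{\gamma(1+\theta)},\quad A(b_*)=\frac{2(2\theta+2\gamma-1)}{\gamma(1+\theta)}.$$
The concave function $x^{1-\alpha}$ takes the values $\gamma$, $\theta/\gamma$, and $\theta$ at $x=2$, $\theta$, and $2\theta$, respectively. Since
$$1+\theta=\tfrac12\cdot2+\tfrac12\cdot2\theta=(1-\tfrac1\theta)\cdot\theta+\tfrac1\theta\cdot2\theta,$$
we get $2P\ge\theta+\gamma$ and $\gamma P\ge\theta+\gamma-1$. Adding these gives $(2+\gamma)P\ge2\theta+2\gamma-1$, as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{second}]
Take a monotone optimal code with $l(r)>k$, and scale so that $p(r)=\lambda$. Let $S$ be the total mass of the symbols with $l(i)\le k$, and $T$ that of the others. By Lemma~\ref{boundary}, it suffices to show that $S+T\ge Z(r,k)$, strictly if $r>k$.

\emph{Step 1: the mass $T$.} Since $\theta>1$, a parent weighs at least as much as either child. Together with Lemma~\ref{exchange}, this shows that in any optimal tree each node weighs at least as much as every deeper node. Working from the deepest level up to level $K+1$, sort each level by weight. The sibling pairs on these levels then have weights $a_j\le a_j'$ that can be listed as
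$$a_1\le a_1'\le a_2\le a_2'\le\cdots\le y,$$
where $y$ is the largest weight on level $K+1$. If there is no such level, put $y=0$.

For $0\le a\le a'$,
\begin{equation}
\label{gain}
\bigl(\theta(a+a')\bigr)^\alpha-a^\alpha-a'^\alpha\le(\gamma-1)(a'^\alpha-a^\alpha).
\end{equation}
To see this, scale to $a'=1$ and put $\xi=a^\alpha$. The claim becomes $\gamma(1+\xi^{1/\alpha})^\alpha\le\gamma+(2-\gamma)\xi$. The left side is convex, being a multiple of the $\ell_{1/\alpha}$ norm of $(1,\xi)$, and equality holds at $\xi=0$ and $\xi=1$.

Sum (\ref{gain}) over the listed pairs. The left sides telescope along the tree, and the intervals $[a_j^\alpha,a_j'^\alpha]$ have disjoint interiors. Hence
\begin{equation}
\label{telescope}
T\ge\sum_{v\text{ on level }K}w(v)^\alpha-(\gamma-1)y^\alpha.
\end{equation}

Choose a node $v_0$ on level $K$ as follows. If $l(r)=K$, take leaf $r$. Otherwise $y\ge\lambda$; fix a node of weight $y$ on level $K+1$ and take any $v_0$ other than its parent. In both cases $w(v_0)\ge\lambda$, and the weights $x_1\ge\cdots\ge x_N$ of the other nodes on level $K$ satisfy
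$$\theta y\le x_1,\qquad y\le x_N.$$

The number $N$ is odd. Suppose $N\ge3$. The two lightest of these nodes can be made siblings, so Lemma~\ref{exchange} gives $x_{N-1}+x_N\ge2$. With $b=2-\min\{x_N,1\}$, we obtain
\begin{equation}
\label{b}
x_1,\ldots,x_{N-1}\ge b,\qquad x_N\ge2-b.
\end{equation}
Substituting $y^\alpha\le x_1^\alpha/\gamma$ into (\ref{telescope}) and then using (\ref{b}) gives $T\ge2+(N-3)b^\alpha+f_1(b)$. Substituting $y^\alpha\le x_N^\alpha$ instead gives the same bound with $f_2$. By Lemma~\ref{chord},
\begin{equation}
\label{deep}
T\ge2+(N-3)b^\alpha+A(b).
\end{equation}
In particular,
\begin{equation}
\label{count}
T>N+1.
\end{equation}
This also holds if $N=1$. Indeed, $T$ includes the mass $2$ of symbol $r$ and the mass of at least one more symbol, since otherwise codeword $r$ could be shortened.

\emph{Step 2: the mass $S$.} If $r\le k$, apply Lemma~\ref{regroup} with the order $v_0,x_1,\ldots,x_N$. Then $N+1\ge M\ge4$, so $b$ is defined, and we write $u_h$ for $u_h(b)$. If $r>k$, use the $u_h$ of (\ref{chain}). Let $v_h$ be the ancestor of $v_0$ of height $h$. In both cases $u_0=\lambda$ and
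\begin{equation}
\label{growth}
w(v_h)\ge u_h,\qquad u_h\le\lambda u_{h-1}\quad(1\le h\le k).
\end{equation}
For $r\le k$ and $h\le m+1$, the first inequality follows from (\ref{b}). The second holds because the factor multiplying $\theta^h$ in (\ref{ub}) at most doubles at each step, as $2-b\le b\le\lambda$. For $r>k$ and $h=1$, both are immediate. In all remaining cases, $u_h=\theta(u_{h-1}+u_{h-2})$. The first inequality then follows by induction from Lemma~\ref{exchange}, and the second from $u_{h-2}\le u_{h-1}$.

For a node $v$, let $c(v)$ be the mass of the symbols $i\in v$ with $l(i)\le k$, plus the number of level-$K$ nodes in its subtree. We claim that every node $v\ne v_h$ of height $h\ge1$ satisfies
\begin{equation}
\label{credit}
c(v)\ge u_{h-1}^\alpha.
\end{equation}
If $v$ is a leaf, then $w(v)\ge w(v_{h-1})\ge u_{h-1}$, which suffices. If $v$ is internal and $h=1$, then $c(v)=2=u_0^\alpha$. If $v$ is internal and $h\ge2$, induction and (\ref{growth}) give
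$$c(v)\ge2u_{h-2}^\alpha=(\lambda u_{h-2})^\alpha\ge u_{h-1}^\alpha.$$

\emph{Step 3: the total.} If $r>k$, sum (\ref{credit}) over the siblings of $v_1,\ldots,v_k$. Their subtrees contain $N-1$ nodes of level $K$, so
$$S\ge\sum_{h=0}^{k-1}u_h^\alpha-(N-1).$$
With (\ref{count}), this gives $S+T>Z(r,k)$. As before, this argument is valid for every rank.

If $r\le k$, sum (\ref{credit}) over the siblings of $v_{m+1},\ldots,v_k$ to get $S\ge U(b)-(N+1-M)$. Since $N+1\ge M$ and $b\ge1$, adding (\ref{deep}) gives
$$S+T\ge2+(M-4)b^\alpha+A(b)+U(b).$$
Each $u_h(b)$ is positive and affine in $b$, so the right side is concave on $[1,2]$. It equals $Z_1$ at $b=1$ and $Z_2$ at $b=2$. Hence $S+T\ge Z(r,k)$.

\emph{Tightness.} We exhibit lists to which Lemma~\ref{tight} applies. For $r=k+1$, the list $z(r,k)$ of Section~\ref{decay} has mass $Z(r,k)$. For $r\le k$, we give one list of mass $Z_1$ and one of mass $Z_2$.

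For the first, take $z(r,k)$ and replace one entry $1$ by the two entries $1/\theta$ and $0$. The mass becomes $Z_1$. The algorithm merges the two new entries first, which restores $z(r,k)$.

The second consists of the marked entry $\lambda$, $M-2$ twos, one zero, and the $r-1$ entries $u_m(2),\ldots,u_{k-1}(2)$. Its mass is $Z_2$. Build a complete binary tree on the first $M$ entries, in sorted order. At height $h\le m$, its lightest node weighs $2\theta^h(2^h-1)$, its heaviest weighs $u_h(2)$, and the others weigh $2\lambda^h$. Moreover,
$$u_h(2)=2\theta^h(\theta+2^h-1)\le2\theta^{h+1}(2^{h+1}-1).$$
The algorithm can therefore build this subtree level by level. Its root weighs $u_{m+1}(2)$. Since $u_h(2)$ increases with $h$, the algorithm can then attach the remaining entries one at a time. The marked entry ends on level $(m+1)+(r-1)=K$.
\end{IEEEproof}

For the most likely symbol, the theorem yields intervals on which the length is determined.

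\begin{corollary}
Let $D=2$ and $\theta>1$. The tight $(1,k)$-threshold of order $\alpha$ is
$$\sigma_k=\max\left\{\frac{4}{2^{k+2}+2^\alpha},\ \frac{1}{1+(2^k-1)2^\alpha}\right\}.$$
If $\sigma_k\le q_\alpha(1)<1/(2^k-1)$, some optimal code has $l(1)=k$.
\end{corollary}

\begin{IEEEproof}
For $r=1$ we have $M=2^{k+1}$ and $U=0$, which gives the formula. Next, concavity gives $(\theta(a+a'))^\alpha\ge a^\alpha+a'^\alpha$, so the subtree of a node $v$ has mass at most $w(v)^\alpha$. Suppose a monotone optimal code has $l(1)=j$. Each of the other $2^j-1$ nodes on level $j$ is either a leaf or, by Lemma~\ref{exchange}, has two children of weight at most $p(1)$. Thus $q_\alpha(1)\ge1/(2^{j+1}-1)$, which rules out $j<k$.
\end{IEEEproof}

For $k=1$, the first term is the larger until $2^\alpha=4/3$, at $\theta\approx2.66$. There the extremal list changes from $(2\theta,1,1,1/\theta,0)$ to $(2\theta,2,2,0)$. We have $\sigma_1>2/5$ for every $\theta>1$, so the constant of \cite{Improved} holds up to $\theta=1$ and no further. At $\theta=2$, for instance, $\sigma_1\approx0.425$. In general, $\sigma_k$ tends to the Huffman value $2/(2^{k+1}+1)$ as $\theta\downarrow1$ and to the value $2^{-k}$ of \cite{Bounds} as $\theta\to\infty$.

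\section{Extensions and Conclusion}
\label{conclusion}

Neither theorem extends to orders $\beta>\alpha$. In $z(1,k)$, replace each entry $1$ by $D^j$ entries $\lambda^{-j}$. The algorithm merges these back into ones, so the marked entry stays on level $K$. Their $\beta$th powers sum to $(M-1)(D\lambda^{-\beta})^j$, which tends to $0$ as $j\to\infty$. By Lemma~\ref{tight}, there is no $(1,k)$-threshold of order $\beta$ below $1$. For $\beta=1$ and $\theta>1$, this is the obstruction found in \cite{Bounds}, here for every $k$ and $D$.

Two questions remain open. For a specified rank $r>k(D-1)+1$, our thresholds are valid but need not be tight, since they do not use the presence of so many heavier symbols. For $\theta>1$, we have treated only binary codes; with $D>2$, a node can be unbalanced in more ways than (\ref{gain}) describes.

In summary, the one-question rule for the siege is the first of a family of thresholds indexed by rank and length, and Campbell's order $\alpha$ is the largest order for which the most likely message has such a threshold.

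\end{document}
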